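# A sharp count of the intervals of linearized controllability needed for necessary conditions in nonsmooth optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the control of Lipschitz ordinary differential equations in Banach space that have directional derivatives along the reference solution. The terminal constraints are finite in number and have a linear, surjective derivative. Linearized controllability is assumed along the reference control only.

For every $m\ge1$ we construct a problem with $m$ terminal equalities whose linearized system is exactly controllable on each of $m$ consecutive time intervals, while the necessary condition of Seierstad (1999) fails. Approximate controllability of the state on $m+1$ intervals is shown to suffice if the state space is finite dimensional, or if it is separable and the linearized vector field has directional derivatives everywhere.

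For autonomous systems at a rest point in $\mathbb R^n$, the worst ratio between the controllability times of the system and of its linearization lies between $(n-3)/2$ and $n$.

**Content**

1. Introduction
2. Notation and terminology
3. The control system
4. Necessary conditions and their limits
5. Proof of the lower bound
6. Abstract attainability results
7. Proofs of Theorems 2 and 3 and Corollary 1
8. Autonomous systems

Appendix

## 1. Introduction

This paper is about the problem of maximizing $\phi(x(T))$ subject to

$$dx/dt=g(t,x,u(t)),\quad x(0)=x_0,\quad u(t)\in U,\quad G(x(T))\in C. \tag{1}$$

The state lies in a Banach space, $C\subset\mathbb R^k$ is closed and convex, and $g$ is Lipschitz in $x$. Linearizing with directional derivatives gives a variational equation that is positively homogeneous, but in general not linear.

Seierstad (1999), called the Memorandum below, derives necessary conditions in terms of this equation. Its Theorem 1 and Corollary 11 assume linearized controllability along *every* control near the optimal one. For continuously differentiable data, its Remark 3 shows that the optimal control alone is enough. We determine how much controllability along the optimal control is needed in the nonsmooth case.

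The answer is a number of time intervals. Let $m$ be the number of terminal equalities.

- Exact controllability on $m$ consecutive intervals is not enough, even with piecewise quadratic dynamics, a linear criterion and linear constraints (Theorem 1).
- Approximate controllability on $m+1$ intervals is enough (Theorem 2). Here $G$ must have a linear, surjective derivative. If $m\ge2$ and the state space is infinite dimensional, we also assume separability and directional differentiability of the linearized vector field.
- Under the same assumptions, the exact number needed for local attainability in $\mathbb R^k$ is $k$ (Theorems 1 and 3).

The dimension of the state does not enter these counts. Nor is the loss caused by time dependence: at a rest point of an autonomous system in $\mathbb R^n$, it can be a factor of order $n$ in time (Theorem 4).

For smooth systems one interval suffices, by the classical linear test, see Lee and Markus (1967). The nonsmooth tests known to us put additional structure on the linearization. Frankowska (1987) and Bivas and Minkov (2026) use convex linearizations. Clarke (1983) and Sussmann (2007) use adjoint inclusions, compare Remark 2. Pace and Burden (2016) require a piecewise linear derivative of the endpoint map to be a homeomorphism. Here the controllability assumption is only that the first order variations are dense.

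Several ideas in the proofs have antecedents. Gaining one dimension at a time is the method of Krener (1974). It also underlies the stability theorems for controllability of differentiable systems in Sussmann (1976) and Grasse (1992). Agrachev and Sarychev (2005) use degree theory to control finite dimensional projections. Lemma 3 adapts the Federer–Almgren stratification argument, see White (1997). The example imitates the way an unreduced Hessenberg matrix moves a coordinate flag by exactly one step.

## 2. Notation and terminology

Open balls are written $B(x,r)$. A map has *rank* $K$ if it is Lipschitz with constant $K$. The directional derivative of $H$ is
$$D^dH(x)(h):=\lim_{\delta\searrow0}\delta^{-1}[H(x+\delta h)-H(x)].$$
We call $H$ *directionally differentiable* if this limit exists for all $x$ and $h$. For locally Lipschitz maps, the chain rule holds and the limit is uniform on compact sets of directions.

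Let $\Sigma$ be a compact $m$-dimensional manifold, possibly with boundary. A continuous map $\Sigma\to\mathbb R^m$ is *essential* if it has no zero on $\partial\Sigma$ and its Brouwer degree at $0$, taken modulo 2, equals 1. An essential map has a zero, and all uniformly close continuous maps are essential. We also use additivity, excision and homotopy invariance of the degree.

Write $\Omega_d:=[0,1]^d$. The cube $\Omega_0$ is a point with empty boundary. Integrals are Bochner integrals.

## 3. The control system

We use the Memorandum's formulation, restricted to ordinary differential equations. Let $X$ be a Banach space and $F$ a family of functions $f:[0,T]\times X\to X$, for example the functions $g(t,x,u(t))$ with $u(\cdot)$ measurable. Write $x^f$ for the solution of $dx/dt=f(t,x)$, $x(0)=x_0$. Fix $f^*\in F$ with solution $x^*$ on $[0,T]$. The following assumptions are made throughout.

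> **(2)** $F$ is closed under switching: $1_If+(1-1_I)f'\in F$ for $f,f'\in F$ and measurable $I\subset[0,T]$. Each $f$ is measurable in $t$. On a fixed tube $|x-x^*(t)|<\varsigma$, it is bounded by a common constant $M$ and has some rank $M^f$ in $x$.

> **(3)** For a.e. $t$, the derivative $A(t,q):=D^df^*(t,x^*(t))(q)$ exists for all $q\in X$.

> **(4)** $G:X\to\mathbb R^k$ and $\phi:X\to\mathbb R$ are Lipschitz near $x^*(T)$, the rank of $\phi$ being $M_\phi$. At $x^*(T)$, $\phi$ has directional derivatives and $G$ has a surjective linear Gâteaux derivative $G'$.

Put $G^*:=G(x^*(T))$ and fix a linear right inverse $R$ of $G'$. The *number of terminal equalities* $m$ is the codimension of the affine hull of $C$.

Let $\sigma(f,f')$ be the outer measure of the set of times at which $f$ and $f'$ differ. For $f,f'$ close to $f^*$ in this pseudometric, the solutions exist, and Gronwall's inequality gives

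$$|x^f(t)-x^{f'}(t)|\le 2M\exp(M^fT)\,\sigma(f,f'). \tag{5}$$

A *variation* is a finite sum $v(t)=\sum_i\alpha_i[f_i(t,x^*(t))-f^*(t,x^*(t))]$ with $\alpha_i\ge0$ and $f_i\in F$. Variations form a convex cone, which by (2) is closed under multiplication by indicator functions. The variational equation is

$$dq/dt=A(t,q)+v(t). \tag{6}$$

Its solution with $q(0)=0$ is written $q_v$. For $I=[a,b]$, let $\Phi^I_v$ be the map $q(a)\mapsto q(b)$. It is a bijection of $X$, and it and its inverse have rank $K:=\exp(M^{f^*}T)$. Moreover,

$$\Phi^I_{\lambda v}(\lambda z)=\lambda\Phi^I_v(z),\qquad\lambda\ge0. \tag{7}$$

**Definition.** An interval $I$ is *controllable* if the points $\Phi^I_v(0)$, $v$ a variation, are dense in $X$.

An interval containing a controllable interval is controllable. Hence a finite collection of nonoverlapping controllable intervals can be enlarged to a partition of $[0,T]$.

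Some results use the following condition.

> **(8)** Either (i) $X$ is finite dimensional, or (ii) $X$ is separable and $A(t,\cdot)$ is directionally differentiable for a.e. $t$.

**Remark 1.** Repeated directional differentiation, as in (8)(ii), occurs in Nesterov (2005). The condition holds when $A(t,\cdot)$ is built from bounded linear maps and the map $q\mapsto\max\{q,0\}$ on separable $L_p$-spaces, $p<\infty$. Mild solutions for a strongly continuous *group* $S(t)$ can be treated by the substitution $x=S(t)\xi$. $\square$

## 4. Necessary conditions and their limits

The conclusion (89) of Corollary 11 in the Memorandum is that, for some constant $\Lambda$,

$$D^d\phi(x^*(T))(q_v(T))\le\Lambda\,|G'q_v(T)-c+G^*| \tag{9}$$

for all $c\in C$ and all variations with $\sum\alpha_i=1$.

**Theorem 1.** (Lower bound) For every $m\ge1$ there is a system with state $(w,y)\in\mathbb R\times\mathbb R^{m+1}$, control $u\in[-1,1]$, horizon $T=m$ and reference pair $x^*=0$, $u^*=0$, with the following properties.

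**a.** The right hand side is smooth and 1-periodic in $t$, and Lipschitz and piecewise quadratic in the state. The field $A(t,\cdot)$ is piecewise linear.

**b.** On each interval $[j-1,j]$, equation (6) reaches every point of a ball around $0$, starting from $0$ and using controls $|u|\le1$.

**c.** For every control, $y_2(T)=\dots=y_{m+1}(T)=0$ implies $y_1(T)=0$.

Thus $u^*$ maximizes $y_1(T)$ subject to these $m$ equalities, and (9) fails for every $\Lambda$. $\square$

The example satisfies all assumptions of Corollary 11 in the Memorandum, provided its controllability condition (88) is required at $f=f^*$ only. One more interval changes the outcome.

**Theorem 2.** (Necessary condition) Let $(x^*,f^*)$ be optimal. Assume (8), or that $m\le1$. If $[0,T]$ contains $m+1$ nonoverlapping controllable intervals, then (9) holds for all variations and all $c\in C$, with $\Lambda=M_\phi\|R\|$. $\square$

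**Theorem 3.** (Attainability) Assume (8), or that $k\le2$. Suppose $[0,T]$ contains $k$ nonoverlapping controllable intervals. Then there is an $N$ such that every $y$ near $G^*$ equals $G(x^f(T))$ for some $f\in F$ with $\sigma(f,f^*)\le N|y-G^*|$. $\square$

Theorem 1 with $G(w,y)=y$ shows that $k-1$ intervals do not suffice.

In Theorem 2 the whole state is controllable, so (9) says that $x^*(T)$ is a stationary point of $\phi$ on the target set. The method also handles a running payoff that is not assumed controllable. Attach to each $f$ a payoff $f^0(t,x)$ such that the pairs $(f,f^0)$ satisfy (2) and (3). A variation then has an additional real component. Let $\|v\|$ be the $L_1$-norm of the extended variation, and $q_v^0$ the additional component of the solution of (6).

**Corollary 1.** (Running payoff) Let $(x^*,f^*)$ maximize $\int_0^Tf^0dt$ subject to $G(x(T))\in C$. Assume (8), or that $m\le1$. Suppose there are a number $N$ and a partition of $[0,t_*]$ into $m+1$ intervals $I$ such that
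$$z\in\mathrm{cl}\{\Phi_v^I(0):\|v\|\le N|z|\}\quad\text{for all }z\in X\text{ and all these }I.$$
Then there is a $\Lambda$ such that $q_v^0(T)\le\Lambda|G'q_v(T)-c+G^*|$ for all $c\in C$ and all variations vanishing on $[0,t_*]$. $\square$

**Theorem 4.** (Autonomous systems) Consider $dx/dt=g(x,u)$ in $\mathbb R^n$, with $x^*=0$ and $u^*$ constant, under (2) and (3).

**a.** If $[0,1]$ is controllable, the set reachable at time $n$ is a neighbourhood of $0$.

**b.** Let $n\ge4$ and $0<\tau<(n-3)/2$. There is such a system, with $g$ Lipschitz, for which (6) reaches a ball around $0$ at time 1 with uniformly bounded variations. For this system, no nonzero point of a certain line through $0$ is reachable at any time $\le\tau$. $\square$

The proofs occupy Sections 5–8. We do not determine the exact constant in Theorem 4, nor whether (8) can be omitted when $m\ge2$. The Appendix shows that two other restrictions cannot be removed.

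## 5. Proof of the lower bound

In this section $k\ge1$ denotes the dimension of $y$, and $e_1,\dots,e_k$ is the standard basis. Let $\mu(w,s)$ be the median of $0,w,s$, and put
$$\tilde\mu(w,s):=\mu(w,s)+\min\{|s|,\tfrac12\}\,(s-2\mu(w,s)).$$
This function is Lipschitz and piecewise quadratic. Its directional derivative at the origin is $\mu$. For $s\ne0$ the quotient $\mu/s$ lies in $[0,1]$, so

$$0<\tilde\mu(w,s)/s<1\quad(s\ne0),\qquad\tilde\mu(w,0)=0. \tag{10}$$

Define
$$Y_0:=we_1,\qquad Y_l:=-y_{l+1}e_l+\tilde\mu(w,y_l)\,e_{l+1},\quad l=1,\dots,k-1.$$

A *stage of type $l$* is a time interval on which $dy/dt=\gamma(t)Y_l(w(t),y)$, with $w(\cdot)$ continuous, $\gamma\ge0$ and $0<\int\gamma\le\pi$. A *sweep* consists of stages of types $0,1,\dots,k-1$, in this order, with $y$ constant between them. The *level* of $y\ne0$ is the index of its last nonzero coordinate.

**Lemma 1.** (One level per sweep) If $y$ has level $d\le k-1$ at the end of a sweep, it has level $d+1$ at the start. Hence at most $k-1$ sweeps cannot lead from $y=0$ to a nonzero multiple of $e_1$.

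*Proof.* Follow the sweep backwards. In a stage of type $l>d$, the pair $(y_l,y_{l+1})$ vanishes at the end, and so throughout. These stages do nothing.

The stage of type $d$ therefore ends with $y_d\ne0=y_{d+1}$. By uniqueness the pair $(y_d,y_{d+1})$ is nonzero throughout the stage. Its polar angle satisfies
$$\frac{d\vartheta}{dt}=\gamma\,\frac{y_d\,\tilde\mu(w,y_d)+y_{d+1}^2}{y_d^2+y_{d+1}^2}.$$
By (10), the fraction lies in $(0,1]$, and it is less than 1 wherever $y_d\neq0$. Use $\int\gamma\,dt$ as the time variable. The stage then has length in $(0,\pi]$, and $y_d\ne0$ near its end. So the total increment of $\vartheta$ lies strictly between $0$ and $\pi$. Hence $y_{d+1}\ne0$ at the start of the stage.

Stages of type less than $d$ change only $y_1,\dots,y_d$. This proves the first assertion, and the second follows by iteration. $\square$

Choose smooth functions $\chi_0,\dots,\chi_{k-1}\ge0$ with $\int\chi_l=\pi$. Let their supports be disjoint intervals in $(0,1)$, arranged in increasing order.

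**Lemma 2.** (A linearized sweep is onto) Consider $dy/dt=\sum_l\chi_l(t)Y_l(w,y)$ on $[0,1]$, with $\mu$ in place of $\tilde\mu$. There is an $N_0$ such that every $(\bar w,z)$ is reached from $(0,0)$ by a Lipschitz function $w(\cdot)$, with $|dw/dt|$ and $|(w,y)|$ bounded by $N_0|(\bar w,z)|$.

*Proof.* Suppose a stage of type $l\ge1$ starts with $(y_l,y_{l+1})=(r,0)$. Take $w=\omega^2y_l$, where $\omega\in[0,1]$. Then $\mu(w,y_l)=\omega^2y_l$, and the stage ends at $r\,b(\omega)$, where
$$b(\omega):=(\cos\pi\omega,\ \omega\sin\pi\omega).$$
The curve $b$ joins $(1,0)$ to $(-1,0)$. Also $|b|\ge1/3$, since $\cos\pi\omega\ge1/2$ for $\omega\le1/3$, and $|b(\omega)|\ge\omega$ always. So every $\xi\in\mathbb R^2$ equals $r\,b(\omega)$ for some $\omega$ and some real $r$ with $|r|\le3|\xi|$.

Put $r_k:=z_k$. For $l=k-1,\dots,1$, choose $r_l$ and $\omega_l$ with $r_lb(\omega_l)=(z_l,r_{l+1})$. Use $w=r_1/\pi$ in stage 0 and $w=\omega_l^2y_l$ in stage $l$. After stage $l$,
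$$y=(z_1,\dots,z_l,r_{l+1},0,\dots,0).$$
Outside the stages, interpolate $w$ linearly, with $w(0)=0$ and $w(1)=\bar w$. The bounds follow from $|r_l|\le3|(z_l,r_{l+1})|$. $\square$

**Proof of Theorem 1.** Let $k=m+1$, extend the $\chi_l$ periodically, and take

$$dw/dt=u,\qquad dy/dt=\sum_{l=0}^{m}\chi_l(t)Y_l(w,y). \tag{11}$$

The variational equation is (11) with $\mu$ in place of $\tilde\mu$, so a. holds. Lemma 2 gives b. The interval $[0,m]$ contains $k-1$ sweeps, so Lemma 1 gives c.

Every admissible control therefore has criterion value 0. By b., some variation with $\sum\alpha_i=1$ ends at $(0,\varepsilon e_1)$ with $\varepsilon>0$. For this variation (9) reads $\varepsilon\le0$. $\square$

**Remark 2.** With horizon $m+1$, Theorem 2 shows that $u^*=0$ is no longer optimal in (11). The maximum principle of Clarke (1983) does not detect this at any horizon. Indeed, $\tilde\mu=|s|s$ near the origin in the region $ws<0$, so $0$ is a limiting gradient of $\tilde\mu$. The constant covector dual to $y_{m+1}$ is then an abnormal adjoint function. $\square$

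## 6. Abstract attainability results

Let $P:X\to\mathbb R^m$ be bounded, linear and surjective, and let $p\in X$. Let $\mathcal F_1,\dots,\mathcal F_{m+1}$ be sets of bijections of $X$ which, together with their inverses, have rank $K$. Assume:

> **(12)** For each $j$, the set $\{\Phi(0):\Phi\in\mathcal F_j\}$ is dense in $X$.

> **(13)** Either $m\le1$; or $X$ is finite dimensional; or $X$ is separable and all the maps and their inverses are directionally differentiable.

**Theorem 5.** (An essential cube) For every $\eta>0$ there are $\Phi_j\in\mathcal F_j$ such that

$$Q(\lambda):=\Phi_1\big(\lambda_1\Phi_2(\lambda_2\cdots\Phi_m(\lambda_m\Phi_{m+1}(0))\cdots)\big) \tag{14}$$

maps $\Omega_m$ into $B(p,\eta)$, and $P(Q-p)$ is essential on $\Omega_m$.

Given $\Phi_1,\dots,\Phi_d$, define $Q_0(x):=x$ and
$$Q_d(x,\lambda_1,\dots,\lambda_d):=Q_{d-1}(\Phi_d(\lambda_dx),\lambda_1,\dots,\lambda_{d-1}),\qquad g_d:=P(Q_d-p).$$
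The next lemma says that, for most $x$, $m-1$ parameters cannot solve $m$ equations. It is the only place where (13) is used.

**Lemma 3.** (General position) Let $d\le m-1$ and let $\ell:\mathbb R^{m-1-d}\to X$ be affine. Let $S$ be the set of $x\in X$ such that $g_d(x+\ell(s),\lambda)=0$ for some $s$ and some $\lambda\in(0,1)^d$. Then $S$ is meagre.

*Proof.* The parameter $\theta=(s,\lambda)$ ranges over an open set $\Theta\subset\mathbb R^{m-1}$. Put
$$H_\theta(x):=Q_d(x+\ell(s),\lambda),\qquad h(x,\theta):=P(H_\theta(x)-p).$$
Each $H_\theta$ is a bijection. Both $H_\theta(x)$ and $H_\theta^{-1}(x)$ are locally Lipschitz in $(x,\theta)$.

If $m=1$, then $S$ is a hyperplane. If $\dim X=n<\infty$, then $S$ is a locally Lipschitz image of the $(n-1)$-dimensional set $(p+\ker P)\times\Theta$. It is then a countable union of compact null sets, hence meagre. It remains to treat the third case in (13).

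*Step 1: finitely many directions suffice.* Choose increasing finite dimensional subspaces $X_i$ with dense union. Give $E_i:=X_i\times\mathbb R^{m-1}$ a Euclidean norm. Let $\mathcal H_i$ be the set of positively homogeneous Lipschitz surjections $E_i\to\mathbb R^m$. It is a separable metric space under uniform distance on the unit sphere.

We claim that, for each $z=(x,\theta)$, the restriction of $D^dh(z)$ to some $E_i$ belongs to $\mathcal H_i$. By the chain rule, $\Psi:=D^dH_\theta(x)$ is a Lipschitz bijection of $X$ with Lipschitz inverse. So $P\Psi$ has a continuous right inverse on the closed unit ball of $\mathbb R^m$. Approximate this right inverse uniformly by a continuous map $\rho$ into some $X_i$, so that $|P\Psi\rho(y)-y|\le1/2$. By Brouwer's theorem, $P\Psi(X_i)$ contains $B(0,1/2)$. Homogeneity proves the claim.

*Step 2: directions of invariance.* For $\Gamma\in\mathcal H_i$ put
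$$W:=\{a\in E_i:\Gamma(a+b)=\Gamma(b)\text{ for all }b\in E_i\}.$$
This is an additive group and a cone, hence a subspace. The map $\Gamma$ induces a Lipschitz surjection $E_i/W\to\mathbb R^m$. Therefore

$$\dim W\le\dim E_i-m<\dim X_i. \tag{15}$$

There is an $\varepsilon_\Gamma>0$ such that

$$\sup_{|b|\le|a|}|\Gamma(a+b)-\Gamma(b)|\le3\varepsilon_\Gamma|a|\quad\text{implies}\quad\operatorname{dist}(a,W)\le|a|/2. \tag{16}$$

Otherwise compactness gives a unit vector $a\notin W$ with $\Gamma(a+b)=\Gamma(b)$ for $|b|\le1$. By homogeneity, $\Gamma(ta+b)=\Gamma(b)$ whenever $t\ge|b|$. For any $b$ and large $t$ we get
$$\Gamma(a+b)=\Gamma((t+1)a+b)=\Gamma(b).$$
Thus $a\in W$, a contradiction.

*Step 3: countably many small sets.* For each $i$, choose countably many $\Gamma\in\mathcal H_i$ such that the balls $B(\Gamma,\varepsilon_\Gamma/2)$ cover $\mathcal H_i$. For $\nu=1,2,\dots$, let $\Theta_\nu$ be the compact set of $\theta$ with $|\theta|\le\nu$ and $B(\theta,3/\nu)\subset\Theta$. Let $Z=Z(i,\Gamma,\nu)$ consist of the $z\in X\times\Theta_\nu$ such that

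$$|h(z+a)-\Gamma(a)|\le\varepsilon_\Gamma|a|\qquad\text{for all }a\in E_i,\ |a|\le2/\nu. \tag{17}$$

Here the norm on $E_i$ is taken to be a product norm that is standard on $\mathbb R^{m-1}$. These countably many sets are closed. By Step 1 they cover the zeros of $h$.

Suppose $z$ and $z+a$ lie in $Z$, with $a\in E_i$ and $|a|\le1/\nu$. For $|b|\le|a|$, apply (17) at both points to the value $h(z+a+b)$. This gives the premise of (16). Hence the orthogonal projection of $a$ on $W$ has length at least $|a|/2$.

It follows that $Z$ meets each translate of $E_i$ in a countable union of Lipschitz images of subsets of $W$. By (15), the projection of $Z$ to $X$ meets each translate of $X_i$ in a null set, so it has empty interior. It is closed because $\Theta_\nu$ is compact. These projections cover $S$. $\square$

**Proof of Theorem 5.** Let $U_d$ be the set of $x$ such that $Q_d(x,\Omega_d)\subset B(p,\eta)$ and $g_d(x,\cdot)$ has no zero on $\partial\Omega_d$. This set is open.

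Let $\Sigma$ be a simplex or the boundary of a simplex, with $\dim\Sigma=m-d$. Call a continuous map $\psi:\Sigma\to U_d$ *$d$-essential* if $(s,\lambda)\mapsto g_d(\psi(s),\lambda)$ is essential on $\Sigma\times\Omega_d$. We construct $\Phi_1,\dots,\Phi_d$ and a $d$-essential map by induction on $d$.

For $d=0$, take a linear right inverse of $P$, restrict it to a small simplex around $0$, and add $p$.

Now let $d<m$ and let $\psi$ be $d$-essential. Choose $r>0$ with $B(\psi(s),2r)\subset U_d$ for all $s$. Choose $\varepsilon>0$ with $(2K^2+1)\varepsilon<r$.

*Subdivision.* Approximate $\psi$ by a map that is affine on each simplex of a fine triangulation, each simplex having an image of diameter less than $\varepsilon$. Apply Lemma 3 to the finitely many faces of dimension $m-d-1$. By Baire's theorem, an arbitrarily small translation of the map removes all zeros of $g_d$ over these faces.

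Both changes can be made so small that the map stays $d$-essential and moves by less than $r$. By additivity of the degree, its restriction $\psi_0$ to one simplex $\Delta$ of dimension $m-d$ is $d$-essential. Fix $\bar x\in\psi_0(\Delta)$. Then $B(\bar x,r)\subset U_d$.

*Choice of a vertex.* The set of $x\in U_d$ for which $g_d(x,\cdot)$ has no zero on $\Omega_d$ is open. By Lemma 3 with $\ell=0$, it is dense in $U_d$. So by (12) there is a $\Phi=\Phi_{d+1}\in\mathcal F_{d+1}$ with

$$|\Phi(0)-\bar x|<\varepsilon,\qquad0\notin g_d(\Phi(0),\Omega_d). \tag{18}$$

*Coning.* Define $\psi_1:=\Phi^{-1}\circ\psi_0$ on $\partial\Delta$. Then $|\psi_1|\le2K\varepsilon$. Hence the map
$$(s,t)\mapsto\Phi(t\,\psi_1(s)),\qquad(s,t)\in\partial\Delta\times[0,1],$$
takes its values in $B(\bar x,r)$. It is constant for $t=0$ and equals $\psi_0$ for $t=1$. Regard $(s,t)$ as polar coordinates around the barycentre of $\Delta$. We obtain a continuous map $\hat\psi:\Delta\to B(\bar x,r)$ that agrees with $\psi_0$ on $\partial\Delta$.

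The linear homotopy from $\psi_0$ to $\hat\psi$ stays in $U_d$ and is fixed on $\partial\Delta$. So $\hat\psi$ is $d$-essential. By (18) there are no zeros over the barycentre. By excision,
$$g_d(\Phi(t\,\psi_1(s)),\lambda)=g_{d+1}(\psi_1(s),\lambda,t)$$
is essential on $\partial\Delta\times\Omega_{d+1}$. In particular it has no zero with $(\lambda,t)\in\partial\Omega_{d+1}$. The corresponding values of $Q_{d+1}$ lie in $B(p,\eta)$, because $\hat\psi$ maps into $U_d$. Thus $\psi_1$ maps into $U_{d+1}$ and is $(d+1)$-essential. The induction is complete.

For $d=m$, the set $\Sigma$ is finite. So $g_m(x,\cdot)$ is essential for some $x\in U_m$, and then for all nearby $x$. By (12), $\Phi_{m+1}(0)$ can be chosen among these points. $\square$

## 7. Proofs of Theorems 2 and 3 and Corollary 1

The first lemma is a version of rapid switching, see Seierstad (1975), with continuous dependence on the weights.

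**Lemma 4.** (Rapid switching) Fix $f_1,\dots,f_r\in F$ and put $b_i(t):=f_i(t,x^*(t))-f^*(t,x^*(t))$. Let $\alpha$ range over a compact subset of $[0,\infty)^r$, and put $v_\alpha:=\sum\alpha_ib_i$. For small $\delta>0$ there are $f_{\delta,\alpha}\in F$ with $\sigma(f_{\delta,\alpha},f^*)=O(\delta)$, whose solutions $x_{\delta,\alpha}$ depend continuously on $\alpha$ and satisfy
$$\delta^{-1}(x_{\delta,\alpha}-x^*)\to q_{v_\alpha}\quad\text{uniformly in }(t,\alpha)\text{ as }\delta\searrow0.$$

*Proof.* Divide $[0,T]$ into $\nu$ equal cells. In each cell use $f_1,\dots,f_r$ on consecutive subintervals of relative lengths $\delta\alpha_1,\dots,\delta\alpha_r$, and $f^*$ on the rest. Let $J_i$ be the set on which $f_i$ is used.

For fixed $\delta$ and $\nu\to\infty$, the integral $\delta^{-1}\int_0^t\sum1_{J_i}b_i$ tends to $\int_0^tv_\alpha$, uniformly in $(t,\alpha)$. This is clear for continuous $b_i$, and follows in general by approximation in $L_1$. Choose $\nu=\nu(\delta)$ so that the error is at most $\delta$.

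By (5), $z:=\delta^{-1}(x_{\delta,\alpha}-x^*)$ is uniformly bounded, and it is continuous in $\alpha$. Put
$$A_\delta(t,q):=\delta^{-1}[f^*(t,x^*(t)+\delta q)-f^*(t,x^*(t))].$$
The sets $J_i$ have measure $O(\delta)$ and the $f_i$ are Lipschitz, so
$$z(t)=\int_0^t[A_\delta(s,z(s))+v_\alpha(s)]\,ds+O(\delta).$$
Gronwall's inequality gives
$$|z-q_{v_\alpha}|\le O(\delta)+K\int_0^T\sup_q|A_\delta(s,q)-A(s,q)|\,ds,$$
where $q$ ranges over the compact set of all values $q_{v_\alpha}(t)$. The integral tends to $0$ by (3) and dominated convergence. $\square$

Next, (8) implies (13) for the maps $\Phi_v^I$. Only case (ii) needs an argument. Let $q$ solve (6), and let $r$ solve $dr/dt=D^dA(t,q(t))(r)$ with initial value $h$. The difference quotient of the flow in direction $h$ differs from $r$ by at most
$$K\int_I\big|\delta^{-1}[A(t,q+\delta r)-A(t,q)]-D^dA(t,q)(r)\big|\,dt.$$
This tends to $0$ by dominated convergence. Reversing time treats the inverse map.

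Given a partition into $m+1$ controllable intervals, number them $I_1,\dots,I_{m+1}$ *backwards* in time. Let $\mathcal F_j$ consist of the maps $\Phi^{I_j}_v$. Theorem 5 then supplies variations $v_j$, which we take to vanish outside $I_j$. By (7),

$$Q(\lambda)=q_{v(\lambda)}(T),\qquad v(\lambda):=v_1+\lambda_1v_2+\lambda_1\lambda_2v_3+\dots+\lambda_1\cdots\lambda_mv_{m+1}. \tag{19}$$

Lemma 4 applies to this family.

**Proof of Theorem 2.** By continuity we may take $c$ in the relative interior of $C$. Given a variation $v$, put

$$p:=q_v(T)+R\big(c-G^*-G'q_v(T)\big). \tag{20}$$

Then $G'p=c-G^*$. Let $\Pi:\mathbb R^k\to\mathbb R^m$ be a linear surjection whose kernel is $\operatorname{aff}C-G^*$. Put $P:=\Pi G'$, so that $Pp=0$.

Apply Theorem 5, and then Lemma 4 to (19). The continuous maps
$$\lambda\mapsto\xi_\delta(\lambda):=\delta^{-1}[G(x_{\delta,\lambda}(T))-G^*]$$
converge uniformly to $G'Q$. Since $PQ$ is essential, $\Pi\xi_\delta$ has a zero $\lambda_\delta$ for all small $\delta$.

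The point $G^*+\xi_\delta(\lambda_\delta)$ lies in $\operatorname{aff}C$, within $\|G'\|\eta+o(1)$ of $c$. For small $\eta$ and $\delta$ it belongs to $C$. By convexity, so does
$$G(x_{\delta,\lambda_\delta}(T))=G^*+\delta\,\xi_\delta(\lambda_\delta).$$
Optimality gives $\phi(x_{\delta,\lambda_\delta}(T))\le\phi(x^*(T))$. Dividing the difference by $\delta$ and letting $\delta\searrow0$ yields $D^d\phi(x^*(T))(p)\le M_\phi\eta$. Let $\eta\searrow0$. Then (9) follows from (20), because $D^d\phi(x^*(T))$ has rank $M_\phi$. $\square$

**Proof of Theorem 3.** Fix a unit vector $y\in\mathbb R^k$. Let $P$ be $G'$ followed by the orthogonal projection on $y^\perp$. Apply Theorem 5 with $m=k-1$ and $p=Ry$, taking $\eta$ so small that $|G'Q-y|<1/2$.

On $[1/2,2]\times\Omega_{k-1}$, consider the map $(a,\lambda)\mapsto aG'Q(\lambda)-y$. Its component in $y^\perp$ is $aPQ(\lambda)$. Its component along $y$ is negative for $a=1/2$ and positive for $a=2$. The linear homotopy to $(PQ(\lambda),a-1)$ therefore has no boundary zeros, and the map is essential.

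Apply Lemma 4 to the variations $a\,v(\lambda)$. For all $y'$ near $y$ and all small $\delta$, the equation
$$G(x_{\delta,a,\lambda}(T))=G^*+\delta y'$$
has a solution, and the corresponding $f$ satisfies $\sigma(f,f^*)=O(\delta)$. Finitely many such neighbourhoods cover the unit sphere. $\square$

**Proof of Corollary 1.** Let $v$ vanish on $[0,t_*]$. Take $c$, $p$ and $P$ as in the proof of Theorem 2, and put $e:=|p-q_v(T)|$.

Keep in $\mathcal F_j$ only the maps $\Phi^{I_j}_{v'}$ with $\|v'\|\le2N|\Phi_{v'}^{I_j}(0)|$. Compose those in $\mathcal F_1$ on the left with $\Phi_v^{[t_*,T]}$. Conditions (12) and (13) still hold, and now $Q(\lambda)=q_{v+v(\lambda)}(T)$.

Comparing $Q(0)$ with $q_v(T)$ gives $|\Phi^{I_1}_{v_1}(0)|\le K(e+\eta)$. Comparing the values of $Q$ at successive corners $(1,\dots,1,0,\dots,0)$ gives $|\Phi^{I_j}_{v_j}(0)|\le2K\eta$ for $j\ge2$. These estimates bound $\|v(\lambda)\|$. By Gronwall's inequality,
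$$|q^0_{v+v(\lambda)}(T)-q^0_v(T)|\le N_1(e+\eta),$$
with $N_1$ independent of $v$, $c$, $\lambda$ and $\eta$.

Apply Lemma 4 to the extended system and find admissible pairs as in the proof of Theorem 2. Optimality gives $q_v^0(T)\le N_1(e+\eta)$. Let $\eta\searrow0$ and take $\Lambda=N_1\|R\|$. $\square$

## 8. Autonomous systems

Theorem 4 a. is Theorem 3 with $G$ the identity and $T=n$.

For b., we replace time in (11) by the phase of an oscillator. The oscillator is itself controllable, but it cannot be made to revolve quickly.

Let $k=n-3$ and fix $\beta\in(0,1)$. The state is $(\zeta,w,y)\in\mathbb C\times\mathbb R\times\mathbb R^k$. Choose the $\chi_l$ as before, but now $2\pi$-periodic, with their supports over one period inside $(\pi,\pi+\beta)$. With controls $u_0\in[0,1]$ and $u\in[-1,1]$, and reference control $0$, let

$$\frac{d\zeta}{dt}=\mathrm i\zeta+u_0,\qquad\frac{dw}{dt}=u,\qquad\frac{dy}{dt}=\sum_{l=0}^{k-1}\frac{|\zeta|\,\chi_l(\arg\zeta)}{\max\{|\zeta|,|(w,y)|\}}\,Y_l(w,y). \tag{21}$$

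The sum is taken to be $0$ when $\zeta=0$.

Each fraction is a Lipschitz, positively homogeneous function divided by a norm. So it is bounded and its gradient is $O(1/|x|)$, where $x=(\zeta,w,y)$. Since $Y_l$ is Lipschitz and vanishes at $0$, the right hand side of (21) is Lipschitz. The fractions are homogeneous of degree zero, so the variational equation is (21) with $\mu$ in place of $\tilde\mu$.

*The system is slow.* Consider a solution starting at $0$ and ending with $\zeta=0$ at some time $\le k\pi$. Write $\zeta=\zeta_1+\mathrm i\zeta_2$. Then $\zeta_2'=\zeta_1$ and $\zeta_2''+\zeta_2=u_0\ge0$.

On a component $(a,b)$ of $\{\zeta_2<0\}$, the function $\zeta_2$ is convex, so $\zeta_1(a)<0<\zeta_1(b)$. On this component the phase increases from $\pi$ to $2\pi$, with speed
$$1-u_0\zeta_2/|\zeta|^2\ge1.$$
Thus the component is a sweep in the sense of Section 5. Outside these components $y$ is constant.

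For $t\in[b,b+\pi]$,
$$\zeta_2(t)=\zeta_1(b)\sin(t-b)+\int_b^t\sin(t-s)\,u_0(s)\,ds\ge0.$$
The same holds with $b=0$. Hence the $j$-th sweep starts no earlier than time $j\pi$, and there are at most $k-1$ sweeps. By Lemma 1, no point $(0,0,se_1)$ with $s\ne0$ is reached.

*The linearization is fast.* Put $t_1:=\pi+2\beta$ and $t_2:=2\pi+3\beta$. Let $\bar x=(\bar\zeta,\bar w,\bar y)\ne0$ be a target, and let $\varrho>0$ be an amplitude to be fixed below.

Use a constant $u_0$ on $[0,\beta]$ and $u_0=0$ on $[\beta,t_1]$, so that $\zeta(t)=\varrho e^{\mathrm i(t-\beta/2)}$ on $[\beta,t_1]$. The phase passes once through all the stages before time $t_1$.

Since $t_2-t_1>\pi$, the convex set
$$\Big\{\int_{t_1}^{t_2}e^{\mathrm i(t_2-s)}u_0(s)\,ds:\ 0\le u_0\le1\Big\}$$
has a positive support function in every direction. It is therefore a neighbourhood of $0$. So $\zeta$ can be steered to $\bar\zeta$ at time $t_2$ by a nonnegative $u_0$ of size $O(\varrho+|\bar\zeta|)$.

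On $[t_1,t_2]$, let $w$ move linearly from $0$ to $\bar w$, and solve for $y$ backwards from $\bar y$. The fractions in (21) are bounded independently of $\zeta$. Hence $z:=y(t_1)$ satisfies $|z|\le N_2|\bar x|$, with $N_2$ independent of $\varrho$.

Finally, apply Lemma 2 on $[0,t_1]$ with the functions $\chi_l(t-\beta/2)$. It steers $(w,y)$ from $0$ to $(0,z)$ with $|(w,y)|\le N_0|z|$. Take $\varrho:=N_0N_2|\bar x|$. The fractions in (21) then equal $\chi_l(t-\beta/2)$ along this solution, so it solves the variational equation. Thus $\bar x$ is reached at time $t_2$ with controls of size $O(|\bar x|)$.

Rescale time so that $t_2$ becomes 1. The line remains unreachable up to time $k\pi/(2\pi+3\beta)$, which exceeds $\tau$ for small $\beta$. $\square$

## Appendix

**A. Controllability of the terminal data alone is not enough**

One might ask only that the variations on each interval control the final values of $(G,\phi)$. No number of such intervals suffices.

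Let $w,y\in\mathbb R^2$ start at $0$. On $[0,1]$ take $dw/dt=u$, $|u|\le1$, and $dy/dt=0$. On $[1,2]$ take $dw/dt=0$ and
$$dy_1/dt=|w_2|-|w_1|,\qquad dy_2/dt=\operatorname{sign}(w_2)\min\{|w_1|,|w_2|\}+w_2^3.$$
Without the cubic term, the right hand side maps $\mathbb R^2$ onto $\mathbb R^2$. So variations supported in any subinterval of $[0,1]$ produce all first order values of $y(2)$.

However, $y_2(2)=0$ forces $w_2(1)=0$, and then $y_1(2)\le0$. The zero control maximizes $y_1(2)$ subject to $y_2(2)=0$, and (9) fails.

**B. Retarded equations**

The Memorandum allows retarded dependence. In that class no number of intervals suffices, even for $m=1$ and $X=\mathbb R^3$. Here controllability of an interval refers to a start from the zero history.

For $j=0,\dots,N-1$, let $dx/dt=-x(2j)$ on $[2j,2j+1]$, and use system (11) with $m=1$ on $[2j+1,2j+2]$. Each of the latter $N$ intervals is exactly controllable. But every solution vanishes at time $2N-1$. So Theorem 1 c. holds at $T=2N$, and (9) fails as before.
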